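# Talagrand's inequality for fractional stochastic differential equations with singular drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove Talagrand's $T_2$ inequality in the uniform metric for equations with nondegenerate additive fractional noise, in any dimension and for every Hurst parameter $H\in(0,1)$. On bounded horizons the constant is of order $T^{2H}$. The drift is the sum of a Lipschitz function and an element of the Besov space $B^\alpha_{\infty,\infty}$, and the law of the solution is obtained by smooth approximation. For $H\le1/2$ we require $\alpha>\frac12-\frac1{2H}$; in dimension at least two, no bound uniform over Besov balls holds below this threshold. For $H>1/2$ we require $\alpha>\frac{2H}{2H+1}-\frac1{2H}$, which covers all bounded measurable drifts when $H<(1+\sqrt5)/4$.

## 1. Introduction

Let $B^H$ be a $d$-dimensional fractional Brownian motion (fBm) with Hurst parameter $H\in(0,1)$. We study the law on $C([0,T];\mathbb R^d)$ of the solution of

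$$X_t=x+\int_0^t(a+b)(X_r)\,dr+\int_0^t\sigma(r)\,dB^H_r.\tag{1}$$

Here $a$ is Lipschitz, $\sigma(r)$ is an invertible matrix, and $b$ belongs to $\mathcal C^\alpha=B^\alpha_{\infty,\infty}$. Thus $b$ may be discontinuous, or a distribution.

Such equations can be solved because the noise regularizes them. For $a=0$ and $\sigma=I$, Catellier and Gubinelli [6] proved strong well-posedness when $\alpha>1-\frac1{2H}$. Weak solutions exist for $\alpha>\frac12-\frac1{2H}$ by Galeati and Gerencsér [9]. Butkovsky and Mytnik [5] proved weak uniqueness in that range, within a natural class of solutions, when $H\le1/2$. Results for $H>1/2$ appear in [13, 24].

We ask whether these laws concentrate like Gaussian measures. Let $W_p$ be the Wasserstein distance and $\mathbf H$ the relative entropy. A probability measure $\mu$ on a metric space satisfies $T_p(C)$ if

$$W_p(\nu,\mu)\le\sqrt{2C\,\mathbf H(\nu|\mu)}\qquad\text{for all probability measures }\nu.$$

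The inequality $T_1$ expresses Gaussian concentration. The stronger inequality $T_2$ gives concentration for all product measures $\mu^{\otimes k}$, with a constant independent of $k$ [11].

Saussereau [20] proved $T_1$ and $T_2$ for $H>1/2$ and Lipschitz drift, with additive noise or in dimension one. Riedel [19] obtained $T_2$ for general additive Gaussian noise under Lipschitz or one-sided Lipschitz type conditions, and $T_p$, $p<2$, for a class of equations with smooth multiplicative noise. Later work treats rougher drivers [10], long-time concentration [23] and adapted transport [4], again with regular drift. For Brownian noise, $T_2$ is known for classes of measurable and Dini continuous drifts [1, 22]. Those results use Zvonkin-type transformations, which are unavailable when $H\ne1/2$.

In this paper we remove the Lipschitz and one-sided Lipschitz assumptions on $b$. Our $T_2$ constant depends on $b$ only through its $\mathcal C^\alpha$ norm, for $\alpha$ in a range that extends strictly below $1-\frac1{2H}$ for every $H$. We know of no earlier $T_2$ inequality for general non-Lipschitz drifts when $H\neq1/2$.

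Below $1-\frac1{2H}$, no Lipschitz estimate on the solution map is available. We construct an auxiliary process in which each frequency of $b$ acts only over a short memory. Its Malliavin derivative is controlled, and a change of measure turns it into the solution. This gives a weak Poincaré inequality conditionally on the past at every time. Two stopping time arguments then yield the Poincaré inequality and $T_2$.

Several ideas are borrowed. The auxiliary process is inspired by the generalized couplings of [12, 5] and resembles the shifted measures of [3]. The integral estimates are single-frequency versions of the stochastic sewing bounds of [14, 9]. The first stopping argument follows the principle of Strömberg's local oscillation theorem [21]. The second combines the Girsanov coupling of [8] with a truncation of the density, as in [7].

Section 2 states the results and Section 3 gives their concentration consequences. Section 4 contains the integral estimates and Section 5 the main proofs. Section 6 concerns the threshold. A Fernique-type lemma is proved in the Appendix.

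## 2. Main results

Let $(\Delta_j)_{j\ge0}$ be the Littlewood–Paley blocks, $S_j=\sum_{i\le j}\Delta_i$ and $\|b\|_\alpha=\sup_j2^{j\alpha}\|\Delta_jb\|_\infty$. Put $\bar H=\max(H,1/2)$ and

$$\alpha_H=\frac{2\bar H}{2\bar H+1}-\frac1{2H}.$$

Fix $T_0>0$ and $T\in(0,T_0]$. Path space carries the uniform metric $d_\infty$. We assume the following.

**(H1)** The function $a$ is $L$-Lipschitz, and $\|b\|_\alpha\le M$ for some $\alpha>\alpha_H$.

**(H2)** The matrices $\sigma(t)$, $t\le T_0$, are invertible. If $H\le1/2$, then $\sigma$ is constant. If $H>1/2$, it is Hölder continuous of some order $\theta>\max(1-H,H-\frac12)$.

We write $B^H_t=\int_0^tK_H(t,r)\,dW_r$, where $W$ is a Brownian motion and $K_H\geq0$ is the usual Volterra kernel [17, Chapter 5]. A *weak solution* of (1) is a continuous process $X$, adapted to a filtration in which $W$ is a Brownian motion, that satisfies (1) with $\int_0^tb(X_r)dr$ read as the limit in probability of $\int_0^tS_nb(X_r)dr$.

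**Theorem 1.** *Assume (H1) and (H2).*

*(a) Let $b_k\in C^1_b$ be bounded in $\mathcal C^\alpha$ and converge to $b$ as tempered distributions. The laws of the solutions with drifts $a+b_k$ converge weakly to a measure $\mathbb P_x$ that does not depend on the sequence. It is the law of a weak solution of (1). If $b$ is a bounded Borel function, this solution satisfies (1) with the ordinary Lebesgue integral.*

*(b) The measure $\mathbb P_x$ satisfies $T_2(CT^{2H})$ for $d_\infty$, where $C$ depends only on $d,H,\alpha,L,M,\sigma$ and $T_0$.*

For $H\le1/2$, $a=0$ and $\sigma=I$, the measure $\mathbb P_x$ is the law of the solution in [5, Theorem 2.9], and we cover the whole range of that theorem. We make no new claim of uniqueness among all weak solutions.

For $H>1/2$ one has $\alpha_H<1/6$, so every bounded $\frac16$-Hölder function $b$ is allowed. Moreover $\alpha_H<0$ exactly when $H<(1+\sqrt5)/4$, and then all bounded measurable $b$ are allowed. The polynomial $2H+1-4H^2$ behind this bound also appears in the approximation rate of [24].

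In dimension one we can treat the equation

$$X_t=x+\int_0^tb(X_r)\,dr+\int_0^t\sigma(X_r)\,dB^H_r.\tag{2}$$

**Theorem 2.** *Let $d=1$ and $H>1/2$. Suppose that $b$ is bounded and Borel, that $0<\sigma_1\le\sigma\le\sigma_2$, and that $\sigma$ is Hölder continuous of some order greater than $1/H-1$. If $H\ge(1+\sqrt5)/4$, suppose also that $b$ and $\sigma$ are Hölder continuous of some order greater than $\alpha_H$. Then (2) has a weak solution whose law satisfies $T_2(CT^{2H})$ for $d_\infty$, with $C$ independent of $x$ and of $T\le T_0$.*

For bounded drifts, this removes the differentiability and stability assumptions of [20, Theorem 4]. The next result shows that Theorem 1 has the right threshold when $H\le1/2$ and $d\geq2$.

**Theorem 3.** *Let $d\ge2$, $H\in(0,1)$, $a=0$, $\sigma=I$, $x=0$ and $\alpha<\frac12-\frac1{2H}$. There are smooth bounded drifts $b_N$, bounded in $\mathcal C^\alpha$, such that the best $T_1$ constants of the corresponding laws tend to infinity.*

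We do not settle the range $\frac12-\frac1{2H}\le\alpha\le\alpha_H$, which is a single point when $H\le1/2$.

## 3. Concentration and small-time behavior

Let $X^{(1)},\dots,X^{(k)}$ be independent with one of the laws in Theorems 1 and 2. Let $F$ be 1-Lipschitz for the metric $(\sum_id_\infty(z_i,z_i')^2)^{1/2}$. Tensorization of $T_2$ [11] gives

$$P\big(F(X^{(1)},\dots,X^{(k)})-EF>r\big)\le\exp\Big(-\frac{r^2}{2CT^{2H}}\Big),\qquad r>0,$$

with $C$ independent of $k$. Taking $k=1$ extends the small-time bounds of [20] for $\sup_t|X_t-x|$ and for $T^{-1}\int_0^TV(X_t)dt$, with $V$ Lipschitz, to singular drifts. The order $T^{2H}$ is optimal, as the case $X=B^H$ shows. For the $L^2$ metric on paths, we obtain $T_2(CT^{2H+1})$.

## 4. Integrals of oscillating functions along rough trajectories

Constants $c,C$ depend only on the data listed in Theorem 1(b). We write $E_v$ and $P_v$ for conditioning on $\mathcal F_v$.

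### 4.1. The noise

Write $Z_t=\int_0^t\sigma\,dB^H=\int_0^tK(t,r)\,dW_r$ and $\mathcal Ku(t)=\int_0^tK(t,r)u_r\,dr$. For constant $\sigma$, we have $K=\sigma K_H$. For $H>1/2$, we have $K(t,r)=\int_r^t\sigma(v)\partial_vK_H(v,r)\,dv$.

**Lemma 4.** *(a) The covariance matrix of $\int_v^tK(t,r)dW_r$ lies between $c(t-v)^{2H}I$ and $C(t-v)^{2H}I$. In particular, $\|\mathcal Ku\|_\infty\le CT^H\|u\|_{L^2}$.*

*(b) The function $\mathcal Ku$ vanishes on $[0,v]$ if and only if $u$ does.*

*(c) If $h\in C^2([0,T];\mathbb R^d)$ and $h(0)=h'(0)=0$, then $h=\mathcal Ku$ with*

$$\|u\|_{L^2}\le C\ell^{1/2-\bar H}\big(\|h'\|_{L^2}+\ell\|h''\|_{L^2}\big)\qquad\text{for all }\ell\in(0,1].$$

*Proof.* For constant $\sigma$, (a) and (b) are the local nondeterminism of fBm and the injectivity of its Volterra operator $\mathcal K_H$. Let $H>1/2$. Since $\partial_vK_H\ge0$,

$$|K(t,r)-\sigma(t)K_H(t,r)|\le C(t-r)^\theta K_H(t,r).$$

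This gives the upper bound in (a), and the lower bound for small $t-v$. Larger lags follow by monotonicity in $v$. Part (b) follows from $(\mathcal Ku)'=\sigma(\mathcal K_Hu)'$.

For (c), it suffices to estimate the fBm Cameron–Martin norm of $\int_0^\cdot\sigma^{-1}h'$. Let $g$ be a scalar function supported in $[0,2T]$. By Fourier inversion and Cauchy–Schwarz,

$$\Big|\sum_kc_k\int_0^{t_k}g\Big|^2\le C\int|\hat g(\xi)|^2|\xi|^{2H-1}d\xi\int\Big|\sum_kc_k(e^{it_k\xi}-1)\Big|^2\frac{d\xi}{|\xi|^{2H+1}}.$$

The last integral is a constant times the variance of $\sum_kc_kB^{H,1}_{t_k}$. Hence the Cameron–Martin norm of $\int_0^\cdot g$ is at most $C\|g\|_{W^{\bar H-1/2,2}}$. When $H<1/2$, we use here that $|\hat g|\le\sqrt{2T_0}\|g\|_{L^2}$ near zero.

Extend $h'$ by even reflection about $T$, and by zero outside $[0,2T]$. This extension belongs to $W^{1,2}(\mathbb R)$, and its $W^{\bar H-1/2,2}$ norm obeys the bound in (c). Multiplication by a bounded $\theta$-Hölder extension of $\sigma^{-1}$ is continuous on that space, since $\theta>\bar H-1/2$. ∎

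### 4.2. The basic estimate

Decreasing $\alpha$, we may assume $\alpha<1-\frac1{2H}$. Choose $\beta\in(-\frac1{2H},-\frac12)$ such that

$$\gamma:=\alpha-\beta\in\Big(\frac{2\bar H}{2\bar H+1},1\Big).$$

In particular $\gamma>1/2$. Choose $\eta>0$ with $2\bar H(1-\gamma+\eta)+2\eta\le\gamma$, and put

$$\kappa=\tfrac12-H(1-\gamma),\qquad q=2+4/\eta,\qquad\ell_j=2^{-2j(1-\gamma+\eta)}.$$

Then $\kappa>0$, $H+\kappa=\frac12+\gamma H>\bar H$, and

$$\ell_j^{1/2}2^{j(1-\gamma)}=2^{-j\eta},\qquad\ell_j^{-\bar H}2^{-j\gamma}\le2^{-2j\eta},\qquad\ell_j\ge4^{-j}.\tag{3}$$

Fix $s\in[0,T)$ and a deterministic continuous path $\xi$. On a filtered space carrying a Brownian motion $W$, let

$$G_t=\xi_t+\int_s^tK(t,r)\,dW_r,\qquad s\le t\le T.$$

All estimates will be uniform in $s$ and $\xi$. A continuous adapted process $Y$ with $E\sup|Y|<\infty$ is called *$N$-regular* on an interval $I$ if $\varphi=Y-G$ satisfies

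$$E_v|\varphi_r-E_v\varphi_r|\le N(r-v)^{H+\kappa}\quad\text{a.s., for all }v\le r\text{ in }I.$$

Convex combinations of $N$-regular processes are $N$-regular. Let $\|\cdot\|_q$ be the norm in $L^q(\Omega)$. For an adapted process $\Theta$ with values in a separable Hilbert space, set

$$\langle\Theta\rangle=\sup_r\|\Theta_r\|_q,\qquad[\Theta]=\sup_{v<r}\frac{\|\Theta_r-E_v\Theta_r\|_q}{(r-v)^{1/2}}.$$

A *weight* is a deterministic measurable function bounded by 1.

**Lemma 5.** *Let $Y$ be $N$-regular on $I=[v_0,v_1]$, with $|I|\le1$. Let $w$ be a weight, and let $g=\Delta_if$ be bounded. Then*

$$\Big\|\int_Iw_rg(Y_r)\Theta_r\,dr\Big\|_q\le C2^{i\beta}\|g\|_\infty|I|^{1/2}\Big\{\langle\Theta\rangle+|I|^{1/2}\big(N2^{i(1-\gamma)}\langle\Theta\rangle+[\Theta]\big)\Big\}.$$

*For $\Theta=1$, the estimate also holds conditionally on $\mathcal F_{v_0}$.*

*Proof.* Assume $\|g\|_\infty=1$. The case $i=0$ is trivial. For $i\ge1$, let $\delta=(C_1i4^{-i})^{1/(2H)}$, with $C_1$ a large constant. Then $\delta^{1/2}\le C2^{i\beta}$.

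Cut $I$ into consecutive intervals $I_0,I_1,\dots$ of length $\delta$, the last possibly shorter. The integral over $I_0$ has norm at most $(\delta|I|)^{1/2}\langle\Theta\rangle$.

For $k\ge1$, let $v(k)$ be the left endpoint of $I_{k-1}$, and let $A_k$ be the integral over $I_k$. The variables $A_k-E_{v(k)}A_k$ are martingale differences along the even indices, and also along the odd indices. The Burkholder and Minkowski inequalities give

$$\Big\|\sum_{k\ge1}(A_k-E_{v(k)}A_k)\Big\|_q\le C(\delta|I|)^{1/2}\langle\Theta\rangle.$$

It remains to bound the conditional means. Let $r\in I_k$ and $v=v(k)$, so that $\delta\le r-v\le2\delta$. Given $\mathcal F_v$, the vector $G_r+E_v\varphi_r$ is Gaussian with covariance at least $c\delta^{2H}I$. The Bernstein and heat kernel estimates for blocks [2, Lemmas 2.1 and 2.4] yield

$$|E_vg(Y_r)|\le Ce^{-c4^i\delta^{2H}}+C2^iN\delta^{H+\kappa}\le C2^{i\beta}\big(1+N2^{i(1-\gamma)}\big),\tag{4}$$

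provided $C_1$ is large. Finally,

$$E_v[g(Y_r)\Theta_r]=E_v[g(Y_r)]\,E_v\Theta_r+E_v[g(Y_r)(\Theta_r-E_v\Theta_r)].$$

The last term has norm at most $(2\delta)^{1/2}[\Theta]$. Integrating in $r$ proves the estimate. For $\Theta=1$, each step is valid conditionally on $\mathcal F_{v_0}$. ∎

From now on, $b^j=a+S_jb$.

**Lemma 6.** *Let $Y$ be $N$-regular on $[v,v+t]$, with $t\le1$. Let $I\subset[v,v+t]$ be an interval, $w$ a weight, and $A=\int_Iw_rb^j(Y_r)dr$. Uniformly in $j$,*

$$E_v|A-E_vA|\le C(|I|/t)^{1/2}\,t^{H+\kappa}(1+Nt^\kappa),\tag{5}$$

$$E_v\Big|\int_v^{v+t}S_jb(Y_r)\,dr\Big|\le C(1+N)t^{\bar H}.\tag{6}$$

*Proof.* Choose $k$ with $2^k\le t^{-H}<2^{k+1}$. By Lemma 5 and $\gamma>1/2$, the blocks of index $i>k$ contribute to $E_v|A|$ at most

$$C|I|^{1/2}\sum_{i>k}2^{-i\gamma}\big(1+t^{1/2}N2^{i(1-\gamma)}\big)\le C|I|^{1/2}t^{\gamma H}(1+Nt^\kappa).$$

The remaining drift $b^{k\wedge j}$ has Lipschitz constant at most $C2^{k(1-\alpha)}\le Ct^{\kappa-1}$. Also,

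$$E_v|Y_r-E_vY_r|\le Ct^H(1+Nt^\kappa)\qquad\text{for }r\in I.$$

Its contribution to the left side of (5) is therefore at most $C|I|t^{H+\kappa-1}(1+Nt^\kappa)$. This proves (5).

For (6), combine the first estimate with

$$t\|S_{k\wedge j}b\|_\infty\le C(1+k)\max(t,t^{1+H\alpha})\le Ct^{\bar H},$$

which holds because $1+H\alpha>H+\kappa>\bar H$. ∎

## 5. Proofs of the main results

Until Section 5.4, we assume that $a$ is smooth, with bounded derivatives of all positive orders. Only its Lipschitz constant enters the estimates. The filtration is the augmented filtration of $W$.

### 5.1. An auxiliary system with short memory

Keep $s,\xi,G$ as above, and fix integers $m\le n$. Choose a smooth function $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,\frac12]$ and vanishes on $[1,\infty)$. For $j>m$, put $\chi_j(t)=\chi(t/\ell_j)$. We write $(k*\zeta)_t=\int_s^tk(t-r)\zeta_r\,dr$.

Define processes successively, for $m<j\le n$, by

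$$Y^m=G+1*b^m(Y^m),\qquad Y^j=Y^{j-1}+\chi_j*\zeta^j,\qquad\zeta^j=b^j(Y^j)-b^{j-1}(Y^{j-1}).\tag{7}$$

On $[0,s]$, set all $Y^j$ equal to $\xi$.

These Volterra equations have smooth Lipschitz coefficients. Their solutions are adapted and are Lipschitz $C^1$ functions of $G$. Let $D$ denote the Malliavin derivative with respect to the increments of $W$ after time $s$. By Gronwall's lemma, $\zeta^j$, $DY^j$ and $D\zeta^j$ are bounded by deterministic constants, which may depend on $n$.

Put

$$R^j=(1-\chi_j)*\zeta^j,\qquad u^j=\mathcal K^{-1}R^j,\qquad R=\sum_{j=m+1}^nR^j,\qquad u=\sum_{j=m+1}^nu^j,$$

with $R^j=0$ on $[0,s]$. Lemma 4(c) applies to $R^j$. By Lemma 4(b), $u^j$ is adapted and vanishes on $[0,s]$. Its $L^2$ norm has a deterministic bound, so

$$\frac{dQ}{dP}=\exp\Big(\int_s^Tu\,dW-\frac12\|u\|_{L^2}^2\Big)$$

defines a probability measure. Under $Q$, the process $\tilde G=G-R$ has the same form as $G$, with the Brownian motion $W-\int u$ in place of $W$. Summing (7) gives

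$$Y^n=\tilde G+1*b^n(Y^n).\tag{8}$$

Thus, under $Q$, the process $Y^n$ solves the original equation with drift $b^n$. The results of Section 4 apply to both $(P,G)$ and $(Q,\tilde G)$.

**Lemma 7.** *There are $t_0\in(0,1]$ and $N_0$, independent of $m,n,s,\xi$, such that all the $Y^j$ are $N_0$-regular on intervals of length at most $t_0$. This holds for both $(P,G)$ and $(Q,\tilde G)$.*

*Proof.* Set $\chi_m=1$. Summation by parts gives

$$\Phi^j:=Y^j-G=\sum_{i=m}^{j-1}(\chi_i-\chi_{i+1})*b^i(Y^i)+\chi_j*b^j(Y^j).\tag{9}$$

By (8), we also have $Y^j-\tilde G=\Phi^j-\Phi^n+1*b^n(Y^n)$.

Fix one of the two measures. Let $N$ be the least common regularity constant of the $Y^j$ on intervals of length at most $t_0$. It is finite. Indeed, Gronwall's lemma gives $\max_jE_v|Y^j_r-E_vY^j_r|\le C_n(r-v)^H$. The drift terms then have conditional oscillation at most $C_n(r-v)^{1+H}$.

Let $t\le t_0$. In $\Phi^j_{v+t}-E_v\Phi^j_{v+t}$, only the integrals over $[v,v+t]$ matter. Apply (5) to each term of (9). For $m<i<j$, the kernel $\chi_i-\chi_{i+1}$ is supported in $[\ell_{i+1}/2,\ell_i]$. That term therefore vanishes unless $\ell_{i+1}\le2t$, and otherwise involves an interval of length at most $\ell_i\wedge t$. Since

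$$\sum_{i:\,\ell_{i+1}\le2t}(\ell_i/t)^{1/2}\le C,$$

we obtain

$$E_v|\Phi^j_{v+t}-E_v\Phi^j_{v+t}|\le Ct^{H+\kappa}(1+Nt_0^\kappa).$$

The same bound holds for $1*b^n(Y^n)$. Hence $N\le C(1+Nt_0^\kappa)$, with $C$ independent of $t_0$. Choose $t_0$ so that $Ct_0^\kappa\le1/2$. ∎

**Proposition 8.** *There is $m_0$, depending only on the data, with the following properties.*

*(a) If $m_0\le m<j\le n$, then under both $P$ and $Q$,*

$$\|d_\infty(Y^j,Y^{j-1})\|_q+\big\|\|u^j\|_{L^2}\big\|_q\le C2^{-2j\eta}.$$

*In particular, $\mathbf H(Q|P)=\frac12E_Q\|u\|_{L^2}^2\le C2^{-4m\eta}$.*

*(b) If $m=m_0$, then under $P$, with Hilbert norms on the derivatives,*

$$\Big\|\sup_t|DY^n_t|\Big\|_q\le CT^H,\qquad\|Du^j\|_q\le C2^j.$$

*Proof.* Take $m_0$ with $\ell_{m_0}\le t_0$. For Hilbert-valued adapted processes, define

$$\|\Theta\|_{(j)}=\langle\Theta\rangle+\ell_j^{1/2}[\Theta],\qquad\mathcal N_j(\zeta)=\sup_{|I|\le\ell_j,\ w}|I|^{-1/2}\Big\|\int_Iw_r\zeta_r\,dr\Big\|_q,$$

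where $w$ ranges over weights and $I$ over subintervals of $[s,T]$. We first record three bounds:

$$\|\chi_j*\zeta\|_{(j)}\le3\ell_j^{1/2}\mathcal N_j(\zeta),\tag{10}$$

$$\Big\|\sup_t|(\chi_j*\zeta)_t|\Big\|_q\le C\ell_j^{1/2-1/q}\mathcal N_j(\zeta),\tag{11}$$

$$\Big\|\big\|\mathcal K^{-1}((1-\chi_j)*\zeta)\big\|_{L^2}\Big\|_q\le C\ell_j^{-\bar H}\mathcal N_j(\zeta).\tag{12}$$

The first follows from the definitions and the support of $\chi_j$.

For (11), the increments of $\chi_j*\zeta$ over a lag $t\le\ell_j$ have $L^q$ norm at most $Ct^{1/2}\mathcal N_j(\zeta)$. Apply Kolmogorov's criterion on each of $O(\ell_j^{-1})$ intervals of length $\ell_j$, and sum the $q$-th moments.

For (12), the process $h=(1-\chi_j)*\zeta$ satisfies $h'=-\chi_j'*\zeta$ and $h''=-\chi_j''*\zeta$. Thus

$$\|h'_t\|_q+\ell_j\|h''_t\|_q\le C\ell_j^{-1/2}\mathcal N_j(\zeta).$$

Apply Lemma 4(c) coordinatewise in the Hilbert space, and then Minkowski's inequality.

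Now let $Y$ be any convex combination of $Y^{j-1}$ and $Y^j$. Lemmas 5 and 7, together with $\ell_j^{1/2}2^{j(1-\gamma)}\le1$, give

$$\mathcal N_j(\Delta_jb(Y))\le C2^{-j\gamma},\qquad\mathcal N_j(\nabla b^i(Y)\Theta)\le C2^{j(1-\gamma)}\|\Theta\|_{(j)}\quad(i\le j).\tag{13}$$

For the second bound, we summed over the blocks and bounded $\nabla a$ directly. These constants do not depend on $m$.

(a) Write

$$\zeta^j=\Delta_jb(Y^j)+\int_0^1\nabla b^{j-1}\big(\lambda Y^j+(1-\lambda)Y^{j-1}\big)\,d\lambda\;(\chi_j*\zeta^j).$$

By (3), (10) and (13),

$$\mathcal N_j(\zeta^j)\le C2^{-j\gamma}+C2^{-j\eta}\mathcal N_j(\zeta^j).$$

The left side is finite. For $m_0$ large, it is therefore at most $C2^{-j\gamma}$. Now use (11), (12) and (3).

(b) Put $J^j=DY^j$ and $x_j=\|J^j\|_{(j)}$, which is finite. The derivative $DG_t$ is deterministic and has norm at most $CT^H$. Since $m=m_0$ is fixed, Gronwall's lemma gives $\sup_t|J^m_t|\le CT^H$ and $x_m\le CT^H$. For $j>m$,

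$$J^j-J^{j-1}=\chi_j*D\zeta^j,\qquad D\zeta^j=\nabla b^j(Y^j)J^j-\nabla b^{j-1}(Y^{j-1})J^{j-1}.$$

By (13), $\mathcal N_j(D\zeta^j)\le C2^{j(1-\gamma)}(x_j+x_{j-1})$. Hence

$$x_j\le x_{j-1}+C_02^{-j\eta}(x_j+x_{j-1}),$$

where $C_0$ is independent of $m_0$. We may suppose $C_02^{-m_0\eta}\le1/2$. Iteration gives $x_j\le CT^H$, so $\mathcal N_j(D\zeta^j)\le C2^{j(1-\gamma)}T^H$.

The bound on $Du^j$ follows from (12). Finally, (11) gives

$$\Big\|\sup_t|J^j_t-J^{j-1}_t|\Big\|_q\le C\ell_j^{-1/q}2^{-j\eta}T^H\le C2^{-j\eta/2}T^H.$$

Sum over $j$. ∎

### 5.2. The Poincaré inequality

Fix $n\ge m_0$. Let $X$ solve (1) with drift $b^n$, and let $\mu^n$ be its law. For a cylindrical function $F(z)=f(z_{t_1},\dots,z_{t_k})$ with $f\in C^1_b$, put $|\nabla F|=\sum_i|\partial_if|$. This is the gradient norm dual to the uniform norm.

**Proposition 9.** *There is a constant $C_2$, independent of $n$ and $F$, with the following property. Set*

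$$\Gamma_s=C_2T^H\big(E_s|\nabla F|^{3/2}(X)\big)^{2/3}.$$

*For every $s<T$ and $y<y'$, almost surely on $\{\Gamma_s<y'-y\}$,*

$$\min\{P_s(F(X)\le y),\,P_s(F(X)>y')\}\le\tfrac14.$$

*Proof.* Set $\xi=X$ on $[0,s]$, and $\xi_t=X_s-Z_s+\int_0^sK(t,r)dW_r$ for $t\ge s$. This path is $\mathcal F_s$-measurable, and has a continuous version by Kolmogorov's criterion. Freeze it and construct (7) with $m=m_0$. By (8), the conditional law of $X$ is the law of $Y^n$ under $Q$. In the rest of the proof, $F$ and $|\nabla F|$ are evaluated at $Y^n$.

We first cut off the region where the density of $Q$ is large or small. Let

$$V_j=\Big(\int_s^Tu^j\,dW,\ u^j\Big)\in\mathbb R\oplus L^2,\qquad U=\sum_{j=m+1}^n(2^{j\eta}|V_j|)^q.$$

We have $D\int u^jdW=u^j+\int Du^jdW$. Proposition 8 and Burkholder's inequality therefore give $\|V_j\|_q\le C2^{-2j\eta}$ and $\|DV_j\|_q\le C2^j$ under $P$. Since $\eta(q-2)=4$, Hölder's inequality yields

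$$EU\le C,\qquad E|DU|\le C\sum_j2^{j\eta q-2j\eta(q-1)+j}\le C.$$

Let $\varepsilon>0$. On $\{\varepsilon U<1\}$, we have $|V_j|\le\varepsilon^{-1/q}2^{-j\eta}$ for all $j$. Thus $|\log(dQ/dP)|\le C_\varepsilon$ on this event.

Define

$$\Psi=\Big(\min\Big\{1,\frac{(F-y)_+}{y'-y}\Big\}-\varepsilon U\Big)_+.$$

It vanishes on $\{F\le y\}$, and is at least $1/2$ on $\{F>y',\ \varepsilon U\le1/2\}$. Moreover,

$$|D\Psi|\le\frac{|DF|\mathbf 1_{\{\varepsilon U<1\}}}{y'-y}+\varepsilon|DU|.$$

The Gaussian inequality $E|\Psi-E\Psi|\le\sqrt{\pi/2}\,E|D\Psi|$ [18] now gives

$$\min\{P(F\le y),P(F>y')\}\le C\varepsilon+\frac{3E[|DF|\mathbf 1_{\{\varepsilon U<1\}}]}{y'-y}.\tag{14}$$

We have $|DF|\le|\nabla F|\sup_t|DY^n_t|$. By Hölder's inequality, Proposition 8(b) and the density bound,

$$E[|DF|\mathbf 1_{\{\varepsilon U<1\}}]\le C_\varepsilon T^H\big(E_Q|\nabla F|^{3/2}\big)^{2/3}.$$

For any event $A$, the entropy inequality gives

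$$Q(A)\log\frac1{P(A)}\le\mathbf H(Q|P)+\log2\le C.$$

Hence there is a constant $p_*>0$ such that $P(A)\le p_*$ implies $Q(A)\le1/4$. Choose $\varepsilon$ so that the first term on the right of (14) is at most $p_*/2$. Then choose $C_2$ so that the second is at most $p_*/2$ whenever $\Gamma_s<y'-y$. ∎

**Proposition 10.** *Uniformly in $n$,*

$$\operatorname{Var}_{\mu^n}F\le CT^{2H}\int|\nabla F|^2\,d\mu^n.$$

*Proof.* Write $F$ for $F(X)$, and subtract a median. Put $\Gamma^*=\sup_s\Gamma_s$. Doob's inequality with exponent $4/3$ gives $\|\Gamma^*\|_2\le CT^H\||\nabla F|\|_2$.

Fix $y\ge0$. The continuous martingale $p_t=P_t(F>y)$ starts at a value at most $1/2$. Let $\tau$ be its first hitting time of $1/2$, with $\tau=\infty$ if there is none. Since $p_T=\mathbf 1_{\{F>y\}}$,

$$\{F>y\}\subset\{\tau<T\},\qquad P(\tau<T)\le2P(F>y).$$

All the martingales in Proposition 9 are continuous. Its conclusion therefore holds simultaneously for all $s<T$ and all rational $y'>y$. On $\{\tau<T\}$ we have $P_\tau(F\le y)=1/2$, so $P_\tau(F>y+\Gamma_\tau)\le1/4$. It follows that

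$$P(F>y+\Gamma^*)\le\tfrac14P(\tau<T)\le\tfrac12P(F>y).$$

Integrating against $2y\,dy$ gives $E(F-\Gamma^*)_+^2\le\frac12EF_+^2$. Hence $\|F_+\|_2\le4\|\Gamma^*\|_2$. Apply the same argument to $-F$. ∎

### 5.3. The $T_2$ inequality

**Proposition 11.** *The measure $\mu^n$ satisfies $T_2(CT^{2H})$, uniformly in $n$.*

*Proof.* Write $\mu=\mu^n$, and let $C_P=CT^{2H}$ be the constant in Proposition 10.

*Step 1: bounded densities.* For a bounded probability density $g$, we have

$$W_2^2(g\mu,\mu)\le4C_P\operatorname{Var}_\mu g.\tag{15}$$

This implication is known (see [16] and its references). We include the argument for the uniform norm.

First replace the measures by their marginals on a finite time grid, equipped with the maximum norm. This can only decrease the variance of the density. For bounded Lipschitz $f$, let

$$f_t(z)=\inf_{z'}\Big\{f(z')+\frac{\|z-z'\|^2}{2t}\Big\}.$$

Then $\partial_tf_t+\frac12|\nabla f_t|^2\le0$ almost everywhere, with the dual norm on the gradient. By convexity, this inequality survives mollification in $z$, so we may compute with smooth $f_t$.

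Put $g_t=1+(2t-t^2)(g-1)$, which is at least $(1-t)^2$, and $A_t^2=\int|\nabla f_t|^2d\mu$. By Proposition 10,

$$\frac d{dt}\int f_tg_t\,d\mu\le-\tfrac12(1-t)^2A_t^2+2(1-t)A_t\sqrt{C_P\operatorname{Var}_\mu g}\le2C_P\operatorname{Var}_\mu g.$$

Integrate over $[0,1]$, remove the mollification and apply Kantorovich duality. This gives (15) on the grid. Piecewise linear interpolations converge in $W_2$ as the mesh tends to zero, which proves (15).

*Step 2: stopping the density.* Let $\nu=h\mu$ and $\mathbf H=\mathbf H(\nu|\mu)<\infty$. By truncation and lower semicontinuity of $W_2$, we may assume that $h$ is bounded above and away from zero. Put

$$\Lambda_t=E_th(X),\qquad\tau=\inf\{t:\Lambda_t=2\}\wedge T,\qquad\phi(z)=z\log z-z+1.$$

Since $\phi$ is convex and $\phi(z)\ge(z-1)^2/4$ on $[0,2]$,

$$P(\tau<T)\le E(\Lambda_\tau-1)^2\le4E\phi(\Lambda_\tau)\le4\mathbf H.\tag{16}$$

Let $\nu'$ be the law of $X$ under $\Lambda_\tau P$. Its density with respect to $\mu$ is $E[\Lambda_\tau|X]\le2$. By (15) and (16),

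$$W_2^2(\nu',\mu)\le16C_P\mathbf H.\tag{17}$$

*Step 3: coupling $\nu$ and $\nu'$.* Let $\hat P=\Lambda_TP$. By martingale representation and Girsanov's theorem, there is an adapted $\rho$ such that $W-\int\rho$ is a $\hat P$-Brownian motion and $\hat E\|\rho\|_{L^2}^2=2\mathbf H$.

Set $W'=W-\int_0^\cdot\rho_r\mathbf 1_{\{r>\tau\}}dr$. The law of $(\tau,W')$ under $\hat P$ equals that of $(\tau,W)$ under $\Lambda_\tau P$. Indeed, the two measures agree on $\mathcal F_\tau$, and in both cases the path continues after $\tau$ as an independent Brownian motion.

Let $X'$ be the solution driven by $W'$. Under $\hat P$, the pair $(X,X')$ couples $\nu$ and $\nu'$, and its two paths agree up to $\tau$. Define

$$O=\sup_{\tau\le t\le T}\Big|\int_\tau^tS_nb(X_r)\,dr\Big|,$$

and define $O'$ in the same way from $X'$. Gronwall's lemma for the Lipschitz part $a$, together with Lemma 4(a), gives

$$d_\infty(X,X')\le e^{LT}\big(CT^H\|\rho\|_{L^2}+O+O'\big).$$

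Both $O$ and $O'$ vanish when $\tau=T$. By Lemma 12 in the Appendix and (16),

$$\hat E(O')^2=E[\Lambda_\tau O^2]\le CT^{2H}P(\tau<T)\le CT^{2H}\mathbf H.$$

Young's inequality $zy\le\phi(z)+e^y-1$ and the same lemma give

$$cT^{-2H}\hat EO^2\le\mathbf H+E\big[e^{cO^2/T^{2H}}-1\big]\le\mathbf H+CP(\tau<T)\le C\mathbf H.$$

Thus $W_2^2(\nu,\nu')\le CT^{2H}\mathbf H$. Combine this with (17). ∎

### 5.4. Passage to singular drifts

*Proof of Theorem 1.* Take $s=0$, $\xi\equiv x$ and $n\ge m\ge m_0$ in (7). Then $Y^m$ has law $\mu^m$ under $P$, and $Y^n$ has law $\mu^n$ under $Q$. Proposition 8(a) and Pinsker's inequality give, for the bounded Lipschitz distance,

$$d_{BL}(\mu^n,\mu^m)\le C2^{-2m\eta}.\tag{18}$$

If $a$ is merely Lipschitz, mollify it. The solutions converge uniformly, so (18) remains valid. So does Proposition 11, because $T_2(C)$ is preserved under weak convergence on a Polish space [8, Lemma 2.2]. The sequence $\mu^n$ therefore has a weak limit $\mathbb P_x$, and this limit satisfies (b).

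For $b_k\in C^1_b$, the limit just constructed is the law of the classical solution. Estimate (18) is uniform over bounded subsets of $\mathcal C^\alpha$. For fixed $m$, the functions $S_mb_k$ are uniformly Lipschitz and converge locally uniformly to $S_mb$. Letting first $k$ and then $m$ tend to infinity proves the convergence in (a).

It remains to identify the equation. Let $X^n$ be the solution with drift $b^n$. Lemma 7 with $m=n$, which uses no smoothness of $a$, and Lemma 5 give, for $k\le n$,

$$E\Big|\int_0^t(S_n-S_k)b(X^n_r)\,dr\Big|\le C\sum_{i>k}2^{i(1-2\gamma)}\le C2^{-k(2\gamma-1)}.$$

The triples $(X^n,W,Z)$ are tight. In any limit point $(X,W,Z)$, the process $W$ is Brownian in the joint filtration, $Z=\int K\,dW$, and

$$E\Big|X_t-x-\int_0^tb^k(X_r)\,dr-Z_t\Big|\le C2^{-k(2\gamma-1)}.$$

Thus $X$ is a weak solution.

Finally, fix $t>0$. For large $i$ and bounded $f$, estimate (4) gives

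$$|E\Delta_if(X^n_t)|\le C2^{i(\beta+1-\gamma)}\|f\|_\infty,$$

and this passes to $X_t$. Since $\beta+1-\gamma<0$, the blocks of the law of $X_t$ are summable in $L^1$. Hence $X_t$ has a density. If $b$ is bounded and Borel, then $S_kb\to b$ boundedly and almost everywhere. The drift term is therefore $\int_0^tb(X_r)dr$. ∎

*Proof of Theorem 2.* As in [20], we use the Lamperti transform $F(z)=\int_0^z\sigma(y)^{-1}dy$. Its inverse is $\sigma_2$-Lipschitz. The function $\tilde b=(b/\sigma)\circ F^{-1}$ is bounded and belongs to $\mathcal C^\alpha$ for some $\alpha>\alpha_H$. Theorem 1 gives a weak solution of

$$Y_t=F(x)+\int_0^t\tilde b(Y_r)\,dr+B^H_t$$

whose law satisfies $T_2(CT^{2H})$.

The paths of $Y$ are Hölder continuous of every order below $H$. The derivative $(F^{-1})'=\sigma\circ F^{-1}$ is Hölder continuous of order greater than $1/H-1$. The chain rule for Young integrals therefore shows that $X=F^{-1}(Y)$ solves (2). A $\sigma_2$-Lipschitz map multiplies the $T_2$ constant by at most $\sigma_2^2$ [8, Lemma 2.1]. ∎

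## 6. On the regularity threshold

The obstruction is a resonance between two neighboring frequencies.

*Proof of Theorem 3.* Choose $\alpha_1\in(\frac12-\frac1{2H},0)$ with $\alpha+\alpha_1<1-\frac1H$. Put $N'=N+1$ and

$$b_N(z)=\big(N^{-\alpha_1}\sin(Nz_1),\ N^{-\alpha}\cos(N'z_1),\ 0,\dots,0\big).$$

Since $\alpha_1>\alpha$, these drifts are bounded in $\mathcal C^\alpha$.

Let $B$ be the first component of the noise. Replace it by $B+h$, where $h_t=0$ or $h_t=t^2$. By Lemma 4(c) and the Cameron–Martin theorem, the relative entropy between the two resulting laws is bounded independently of $N$. It suffices to show that the difference between their means of the second coordinate at time $T$ diverges.

The first coordinate is $Y=B+h+\varphi$, where $\varphi_t=N^{-\alpha_1}\int_0^t\sin(NY_r)dr$. Set

$$\delta=\Big(\frac{\log N}N\Big)^{1/H},\qquad\epsilon=N^{1-\alpha_1}\delta.$$

Call a quantity *negligible* if it is $O(N^{-c})$ for some $c>0$. The quantities $\epsilon$, $N^{-\alpha_1}\epsilon$, $N^{-\alpha_1}\delta^{1/2}$ and $N\delta^{1\wedge2H}$ are all negligible.

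Apply the block decomposition from Lemma 5 with this $\delta$, using $|\varphi_r-\varphi_v|\le N^{-\alpha_1}|r-v|$. It gives

$$\sup_tE|\varphi_t|\le CN^{-\alpha_1}\big(\delta^{1/2}+\epsilon+e^{-c\log^2N}\big),$$

which is negligible.

Fix $t\in[\delta,T]$, and put $v=t-\delta$ and $U_r=B_r+h_r+\varphi_v$. Taylor's formula gives

$$\cos(N'Y_t)=\cos(N'U_t)-\frac{N'N^{-\alpha_1}}2\int_v^t\big[\cos(N'U_t-NU_r)-\cos(N'U_t+NU_r)\big]dr+O(\epsilon^2).$$

Given $\mathcal F_v$, both $N'U_t$ and $N'U_t+NU_r$ are Gaussian with variance at least $c\log^2N$, because $K_H\ge0$. The expectations of their cosines decay faster than any power of $N$.

For the remaining term,

$$N'U_t-NU_r=N(B_t-B_r)+B_t+h_t+\{N(h_t-h_r)+\varphi_v\}.$$

The expression in braces is negligible in $L^1$. The variance of $N(B_t-B_r)+B_t$ is $N^2(t-r)^{2H}+t^{2H}+O(N\delta^{1\wedge2H})$. Consequently, up to a negligible error,

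$$E\cos(N'U_t-NU_r)=\cos(h_t)\,e^{-t^{2H}/2}\,e^{-N^2(t-r)^{2H}/2}.$$

Put $c_*=\int_0^\infty e^{-r^{2H}/2}dr$. Both $\epsilon^2$ and $\delta$ are $o(N^{1-\alpha_1-1/H})$. Integrating in $r$ and then in $t$, we find that the mean of the second coordinate at time $T$ is

$$-\frac{c_*}2N^{1-\alpha-\alpha_1-1/H}\Big(\int_0^T\cos(h_t)e^{-t^{2H}/2}dt+o(1)\Big).$$

The exponent of $N$ is positive, and the integral differs for the two choices of $h$. The $W_1$ distance between the two laws therefore tends to infinity while their relative entropy stays bounded. ∎

## Appendix: a conditional Fernique-type lemma

The following is an instance of the John–Nirenberg argument; compare [15].

**Lemma 12.** *Let $X$ solve (1) with drift $b^n$, and let $\psi_t=\int_0^tS_nb(X_r)dr$. For a stopping time $\tau\le T$, put $O_\tau=\sup_{\tau\le t\le T}|\psi_t-\psi_\tau|$. Uniformly in $n$ and $\tau$,*

$$E_\tau\exp(cO_\tau^2/T^{2H})\le C.$$

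*Proof.* By Lemma 7 with $m=n$, estimate (6), and subdivision into intervals of length at most $t_0$,

$$E_v|\psi_r-\psi_v|\le C(r-v)^{\bar H}\qquad(v\le r\le T).$$

Fix $v<r$, and denote the right side by $\lambda$. Approximation by discrete stopping times and the triangle inequality give $E_{\tau_1}|\psi_{\tau_2}-\psi_{\tau_1}|\le2\lambda$ for stopping times $v\le\tau_1\le\tau_2\le r$.

Consider the successive times at which $\psi$ moves a distance $4\lambda$. Each occurs before $r$ with conditional probability at most $1/2$. Hence $P_v(\sup_{[v,r]}|\psi-\psi_v|>4k\lambda)\le2^{-k}$ for every integer $k\geq1$, and

$$E_v\exp\Big(\frac{\sup_{[v,r]}|\psi-\psi_v|}{C(r-v)^{\bar H}}\Big)\le2.$$

Divide $[v,T]$ into $k$ equal intervals and condition successively. Since $(T/k)^{\bar H}\le CT^Hk^{-1/2}$, we obtain

$$E_v\exp\Big(\frac{\sqrt k\,O_v}{CT^H}\Big)\le2^k.$$

Thus $P_v(O_v>2CT^H\sqrt k)\le e^{-k}$ for all $k\ge1$. This proves the lemma for deterministic times, and hence for discrete stopping times. Approximation from above and Fatou's lemma give the general case. ∎
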